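\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
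\newcommand{\Enaive}{\mathcal{E}^{\mathrm{naive}}}
\newcommand{\Eopt}{\mathcal{E}^{\mathrm{opt}}}

\title{How Much Convexity Bias Can Be Corrected?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex function evaluated at a sample mean overestimates its value at the true mean. We determine, up to constants, how much of this bias a general-purpose method can remove. Take any class of convex functions defined by upper bounds on slopes and curvatures, in any geometry, and Gaussian noise with any known covariance. We prove that, in the worst case over the class, the best estimate from $n$ observations is no more accurate than the uncorrected estimate from $Cn$ observations, where $C$ is a universal constant. This follows from a local statement about every convex function: adding linear constraints to its dual problem can make a bias of comparable size impossible to remove. The proof hides the optimal dual variable in a random tree built from a majorizing measure. With $s>2$ derivatives the answer changes. For every norm we give a shifting method with the optimal error rate among methods that only evaluate the function a subexponential number of times. Its bias is governed by a Hilbertian noise level, which can be smaller by a power of the dimension than the quantity in earlier bounds.
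\end{abstract}

\section{Introduction}
We consider the estimate of $F(\bx^*)$, where $F$ is a convex function on $\RR^d$ and $\bx^*$ is the unknown mean of observations $\bx_1,\dots,\bx_n$. The naive estimate is $F(\bar\bx)$, where $\bar\bx$ is the sample mean. It overshoots on average,
\begin{equation*}
\EE F(\bar\bx)-F(\bx^*)\geq0,
\end{equation*}
and in high dimension this convexity bias is often much larger than the standard deviation. Ma and Ying~\cite{MY} proposed to remove it by off-the-shelf methods, which use only convexity and evaluations of $F$. They proved that their bootstrap corrections lower the squared error when $d$ is fixed, $n$ is large, $F$ has four derivatives and a sign condition holds. Their experiments show substantial gains also when $d$ exceeds $n$. The basic question about this program is how large the gain can be, and which information about $F$ is needed to obtain it.

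For particular functions the gain is unbounded. The bias of a quadratic function can be removed exactly. For the $\ell_1$ norm~\cite{LNS,CL} and the entropy~\cite{JVHW,WY}, the best estimate from $n$ observations does as well as the naive estimate from logarithmically more observations. For functions with $s$ derivatives with respect to a norm, the bias can be reduced to the order $\EE\|\bar\bx-\bx^*\|^s$ by an iterated bootstrap~\cite{KZ} or by Taylor corrections~\cite{ZLZ,KL,CK}. Lower bounds for smoothness classes are proved in~\cite{Nem,KZ} for the Euclidean norm and white noise. They use non-convex functions, and so leave open whether convexity helps. For convex sets, Blanchard, Carpentier and Gutzeit~\cite{BCG} showed that the naive test of membership is optimal in the worst case up to logarithms, again for the Euclidean norm and white noise. In a general geometry, Yang and Yuan~\cite[Proposition 2.1]{YY} showed that the minimax regret of a linear stochastic program has the order of the Gaussian width of its feasible set; see also~\cite{Zadik}. This concerns the optimal decision. The optimal value can be much easier to estimate, as it is for the Euclidean ball.

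Here we answer the question for all geometries and all covariances at once. The following is an informal version of Theorems~\ref{thm:class} and~\ref{thm:smooth}.

\begin{theorem}{(Informal main theorem)}
\begin{enumerate}
\item Let $\cF$ be any class of convex functions defined by upper bounds on first and second differences. In the worst case over $\cF$, no estimate from $n$ Gaussian observations is more accurate than $F(\bar\bx)$ computed from $Cn$ observations. The constant $C$ is universal.
\item For convex functions with $s>2$ derivatives with respect to an arbitrary norm, the naive error has order $\sigma+\lambda^2$, where $\sigma$ and $\lambda$ are the noise levels in~\eqref{eqn:levels}. A shifting method attains $\sigma+\lambda^s$, and no method based on subexponentially many evaluations of $F$ has a better rate.
\end{enumerate}
\end{theorem}

Thus convexity, even together with a Lipschitz gradient, is worth only a constant factor in sample size. In particular, there is no geometry in which the logarithmic gain for the $\ell_1$ norm extends to all Lipschitz convex functions. The first part is deduced from Theorem~\ref{thm:local}, which applies to a single convex function near a single point. The second part replaces $\EE\|\bar\bx-\bx^*\|$ in the earlier bounds by $\lambda$. For the $\ell_1$ and $\ell_\infty$ norms, $\lambda$ is at most a constant times the standard deviation of one linear function of norm one, whatever the dimension.

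\section{Problem settings and methods}
\subsection{Problem settings}
Fix a positive definite matrix $\Sigma\in\RR^{d\times d}$. Write $\Gamma=\Sigma/n$, and let $\xi_n$ denote a vector with law $N(0,\Sigma/n)$. Let $\cP(\Sigma)$ be the set of laws $\mu$, with arbitrary mean $\bx^*$, such that
\begin{equation*}
\EE_\mu\exp\big(\bv^T(\bx-\bx^*)\big)\leq\exp(\bv^T\Sigma\bv/2)\quad\text{for all }\bv\in\RR^d.
\end{equation*}
The observations are i.i.d.\ from $\mu$. For a class $\cF$ of convex functions $\RR^d\to\RR$, we compare two root mean squared errors:
\begin{align*}
\Enaive_n(\cF)&=\sup_{F\in\cF}\ \sup_{\mu\in\cP(\Sigma)}\big\|F(\bar\bx)-F(\bx^*)\big\|_{L^2},\\
\Eopt_n(\cF)&=\sup_{F\in\cF}\ \inf_{\hat F}\ \sup_{\mu=N(\bx^*,\Sigma)}\big\|\hat F-F(\bx^*)\big\|_{L^2}.
\end{align*}
The comparison favors the competitor $\hat F$. It faces only Gaussian noise, it knows $\Sigma$ and the whole function $F$, it may be randomized, and its computation is unlimited.

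We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an arbitrary norm on $\RR^d$, and $\|\cdot\|_*$ for its dual. For $1\leq s\leq2$, let $\cF_s$ be the class of convex $F$ such that, for all $\bx$ and $\by$,
\begin{equation}\label{eqn:Fs}
F(\bx+\by)-F(\bx)\leq\|\by\|,\qquad F(\bx+\by)+F(\bx-\by)-2F(\bx)\leq2\|\by\|^s.
\end{equation}
So $\cF_1$ consists of all convex $1$-Lipschitz functions, and for $s>1$ the second condition expresses H\"older continuity of the gradient. For $s>2$, put $q=\lceil s\rceil-1$. Let $\cC_s$ be the class of functions whose derivatives of orders $1,\dots,q$ are bounded by $1$ and whose $q$-th derivative is $(s-q)$-H\"older with constant $1$, in the operator norms induced by $\|\cdot\|$. In this range $\cF_s$ denotes the convex members of $\cC_s$.

The norm determines two noise levels:
\begin{equation}\label{eqn:levels}
\sigma^2=\max_{\|\bv\|_*\leq1}\bv^T\Gamma\bv,\qquad
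\lambda^2=\max\big\{\tr(A\Gamma):\ A\succeq0,\ \bx^TA\bx\leq\|\bx\|^2\text{ for all }\bx\big\}.
\end{equation}
We call $\lambda$ the {\bf Hilbertian noise level}. It is the largest size of the noise in a Euclidean seminorm dominated by $\|\cdot\|$. Clearly $\sigma^2\leq\lambda^2\leq\EE\|\xi_n\|^2$. The symbol $\asymp$ hides constants that depend at most on $s$.

\subsection{Restrictions of a convex function}
Every convex function on $\RR^d$ is an optimal value: $F(\bx)=\sup_{\bv}\{\bv^T\bx-F^*(\bv)\}$, where $F^*$ is the convex conjugate. Let $D$ be a polytope, possibly a single point, on which $F^*$ is finite. The {\bf restriction} of $F$ to $D$ is
\begin{equation*}
F_D(\bx)=\max_{\bv\in D}\big\{\bv^T\bx-F^*(\bv)\big\}.
\end{equation*}
It is the value of the same problem with finitely many linear constraints added. A class is {\bf closed under restriction} if it contains all restrictions of its members.

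Restriction preserves every condition of the form ``$\EE F(\bx+\by)\leq F(\bx)+c$ for all $\bx$'', where $\by$ is a finitely supported random vector (Lemma~\ref{lm:closed}). Such conditions include monotonicity, Lipschitz bounds in any norm, and $F(\bx+\by)+F(\bx-\by)-2F(\bx)\leq\omega(\by)$ for any function $\omega$. Any combination of them defines a class closed under restriction. In particular this holds for $\cF_s$ with $1\leq s\leq2$. Bounds on third derivatives are not preserved.

\subsection{The padded shifting method}\label{sec:method}
Let $s>2$ and let the noise be Gaussian. The covariance estimate method of~\cite{MY} subtracts an approximation of $\frac12\tr(\Gamma\nabla^2F)$ from the naive estimate. We modify it in two ways.

First, we enlarge the noise until its covariance is generated by short vectors. Fix a finitely supported random vector $\by$ with
\begin{equation}\label{eqn:y}
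\|\by\|\leq2\lambda,\qquad M:=\EE\,\by\by^T\succeq\Gamma.
\end{equation}
One exists by Lemma~\ref{lm:dual}, and it does not depend on $F$. Adding independent $N(0,M-\Gamma)$ noise to $\bar\bx$ makes the total covariance equal to $M$. (Artificial noise is also used, for extrapolation, in~\cite{CS}.)

Second, we replace $\frac12\tr(M\nabla^2)$ by a bounded difference operator. Let $a_0,\dots,a_q$ solve the Vandermonde system $\sum_ja_jj^l=\mathbf 1\{l=2\}$, $l=0,\dots,q$. Put $a=\sum_j|a_j|$ and
\begin{equation*}
\Delta F(\bx)=\EE\sum_{j=0}^qa_jF(\bx+j\by).
\end{equation*}
Since $\Delta$ is bounded, we can apply the whole exponential $e^{-\Delta}$. Algorithm~\ref{alg:pad} does this by the usual Poisson randomization of the exponential series, with $2K$ evaluations of $F$.

\medskip
\begin{algorithm}[H]
\caption{The Padded Shifting Method}\label{alg:pad}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
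\Input{Evaluations of $F$, the sample mean $\bar\bx$, $\Gamma$, the law of $\by$, $s$, $K$}
\Output{Debiased estimate $\hat F=\frac1K\sum_{k=1}^K\hat F_k$}
\For{$k\gets1$ \KwTo $K$}{
Draw $\tilde\bx\sim N(\bar\bx,M-\Gamma)$ and, independently, $N\sim\mathrm{Poisson}(a)$\;
Draw independent copies $\by_1,\dots,\by_N$ of $\by$, and independent indices $j_1,\dots,j_N$ with $\PP(j_i=j)=|a_j|/a$\;
$\zeta\gets\sum_{i=1}^Nj_i\by_i$, \quad $W\gets e^a\prod_{i=1}^N(-\sign a_{j_i})$\;
$\hat F_k\gets F(\tilde\bx)+W\big(F(\tilde\bx+\zeta)-F(\tilde\bx)\big)$\;
}
\end{algorithm}

\section{Theoretical results}
\paragraph{The limits of convexity.}
Let $F$ be convex, let $\bx_0\in\RR^d$, and let $\bv_0$ be a subgradient at $\bx_0$. The nonlinear part of the naive error is
\begin{equation}\label{eqn:G}
G(\by)=F(\bx_0+\by)-F(\bx_0)-\bv_0^T\by\geq0,
\end{equation}
and $\EE G(\xi_n)$ is the convexity bias at $\bx_0$. For $b>0$, let
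\begin{equation*}
\partial_bF(\bx_0)=\{\bv:\ F^*(\bv)+F(\bx_0)-\bv^T\bx_0\leq b\}
\end{equation*}
be the set of dual variables that are optimal at $\bx_0$ up to an error $b$.

\begin{theorem}\label{thm:local}
There are universal constants $C_0\in\mathbb N$ and $\kappa\in(0,1/10)$ with the following property. Let $F:\RR^d\to\RR$ be convex, and let $G$ be as in~\eqref{eqn:G}. Suppose that $b>0$ and a Borel set $\Theta$ satisfy
\begin{equation*}
\PP\big(G(\xi_{C_0n})\geq b\big)\geq\frac12,\qquad \PP(\bx_0+\kappa\xi_n\in\Theta)\geq0.99.
\end{equation*}
Then there is a polytope $D\subset\partial_bF(\bx_0)$ such that, for every estimate $\hat F$ based on $n$ observations from $N(\bx^*,\Sigma)$, there is $\bx^*\in\Theta$ with
\begin{equation*}
\PP\big(|\hat F-F_D(\bx^*)|\geq b\big)\geq\frac13.
\end{equation*}
\end{theorem}

No regularity of $F$ is assumed. The hard means can be taken at the scale of the noise around $\bx_0$, and the hard function uses only dual variables that are nearly optimal at $\bx_0$. Its naive estimate can therefore have a standard deviation far below $b$, as in Section~\ref{sec:qp}. For classes of functions we obtain the following.

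\begin{theorem}\label{thm:class}
There is a universal constant $C_1\in\mathbb N$ such that, for all $d$, $n$, $\Sigma$ and every nonempty class $\cF$ of convex functions that is closed under restriction,
\begin{equation*}
\Enaive_{C_1n}(\cF)\leq\Eopt_n(\cF)\leq\Enaive_n(\cF).
\end{equation*}
\end{theorem}

\begin{corollary}\label{coro:Fs}
For every norm and every $s\in[1,2]$,
\begin{equation*}
C_1^{-1}\Enaive_n(\cF_s)\leq\Eopt_n(\cF_s)\leq\Enaive_n(\cF_s).
\end{equation*}
Moreover, $\Eopt_n(\cF_1)\asymp\EE\|\xi_n\|$, and $\Eopt_n(\cF_2)\asymp\sigma+\lambda^2$ when $\lambda\leq1$.
\end{corollary}

\begin{remark}
A gain by a constant factor is possible. On $\cF_1$ the Gaussian bias lies in $[0,\EE\|\xi_n\|]$, so subtracting $\frac12\EE\|\xi_n\|$ halves its worst value.
\end{remark}

\paragraph{More than two derivatives.}
A {\bf black-box method} sees the observations and evaluates $F$ at $Q$ adaptively chosen points. It may be randomized, and it may know $s$, $\Sigma$ and the norm. The bootstrap methods of~\cite{MY} and Algorithm~\ref{alg:pad} are of this kind.

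\begin{theorem}\label{thm:smooth}
Let $s>2$, let the norm be arbitrary, and let $\mu=N(\bx^*,\Sigma)$. Suppose $\lambda\leq1$ and put $m=\lambda^2/\sigma^2$. There are $c_s,C_s>0$, depending only on $s$, such that the following hold.
\begin{enumerate}
\item[(a)] For every $F\in\cC_s$, convex or not, and every $\bx^*$, Algorithm~\ref{alg:pad} satisfies
\begin{equation*}
\big\|\hat F-F(\bx^*)-\nabla F(\bx^*)^T(\bar\bx-\bx^*)\big\|_{L^2}\leq C_s\Big(\lambda^s+\sigma\lambda+\frac{\lambda}{\sqrt K}\Big).
\end{equation*}
With $K=\lceil m\rceil$ it uses at most $4m$ evaluations, and $\|\hat F-F(\bx^*)\|_{L^2}\leq C_s(\sigma+\lambda^s)$.
\item[(b)] Every black-box method with $Q\leq4m\,e^{m/10}$ evaluations satisfies
\begin{equation*}
\sup_{F\in\cF_s}\sup_{\bx^*}\big\|\hat F-F(\bx^*)\big\|_{L^2}\geq c_s(\sigma+\lambda^s).
\end{equation*}
\end{enumerate}
\end{theorem}

The naive error on $\cF_s$ has order $\sigma+\lambda^2$ for all $s\geq2$ (Lemma~\ref{lm:naive}). So two derivatives is the exact threshold beyond which debiasing can improve the rate. Part (a) also shows that $\hat F$ matches the efficient linear term up to $o(\sigma)$ when $\lambda\to0$, $\lambda^s=o(\sigma)$ and $K/m\to\infty$.

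\subsection{Proof sketch of Theorem~\ref{thm:local}}
Normalize so that $\bx_0=0$, $F(0)=0$ and $\Gamma=I$. Convexity and the assumption on $G$ force the set $\partial_bF(0)$ to have Gaussian width much larger than $b$. Take a finite subset $T$ with comparable width $w$. For $S\subset T$, the restriction to $\conv S$ is within $b$ of $h_S(\bx)=\max_{\bv\in S}\bv^T\bx$. It suffices to choose $S$ so that $h_S$ cannot be estimated to a small multiple of $w$.

Under the first prior, $\bx^*=\kappa\bg$ with $\bg$ standard Gaussian. Let $V\in T$ maximize $\bv^T\bg$. Talagrand's majorizing measure theorem describes $V$ in stages, with $2^j$ bits at stage $j$. We sample a random tree of such descriptions that has only about $2^{\kappa^22^j}$ nodes at stage $j$, up to a constant in the exponent, and let $S$ be its set of leaves. Chaining shows that $h_S(\bg)$ is only a small fraction of $w$.

Under the second prior, we pick a leaf at random and draw $\bg$ conditionally on $V$ being that leaf. Now $h_S(\bg)\approx w$. The noise, however, lets through only a fraction of order $\kappa^2$ of the bits at each stage. This follows from hypercontractivity, whatever the shape of $T$. The thin tree is therefore rich enough to reproduce the law of the data, and the two priors cannot be told apart.

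Approximating a mixture by a random codebook is the soft covering method of Wyner~\cite{Wyner}; see~\cite{Cuff} for layered codebooks. Random classes and random polytopes give lower bounds in property testing~\cite{GGR,CFSS}. Hypercontractivity has been applied to the cells of a partition before, for example in~\cite{LWZ}. Our contribution is to run soft covering along a majorizing measure, which recovers the full width of an arbitrary set.

\section{Examples}
We work out the theorems on five problems. The first two are versions of the optimization problems tested in~\cite{MY}.

\subsection{P1: Quadratic programs}\label{sec:qp}
Let $F(\bx)=\frac12\bx^TA\bx$ with $A\succ0$, and let $\bx_0=0$. The restrictions are the values of linearly constrained quadratic programs,
\begin{equation*}
F_D(\bx)=\max_{\bv\in D}\ \bv^T\bx-\tfrac12\bv^TA^{-1}\bv.\tag{P1}
\end{equation*}
By Lemma~\ref{lm:ball} and Markov's inequality, Theorem~\ref{thm:local} applies with $b=\tr(A\Sigma)/(30C_0n)$ and $\Theta=\{\bx^TA\bx\leq\tr(A\Sigma)/n\}$. So the bias $\tr(A\Sigma)/(2n)$ is exactly removable without constraints, while a fixed fraction of it is unavoidable for some $D$.

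For $A=\Sigma=I$, the unconstrained value can be estimated on $\Theta$ with error $O(\sqrt d/n)$. The constrained value requires error of order $d/n$. Its naive estimate still has standard deviation $O(\sqrt d/n)$, because $|\bv|^2\leq2b$ on $D$.

\subsection{P2: Linear programs}
Let $T$ be compact and convex, and let $\cF$ consist of the functions
\begin{equation*}
F(\bx)=\max_{\bv\in D}\bv^T\bx,\qquad D\subset T\text{ compact and convex}.\tag{P2}
\end{equation*}
Put $w=\EE\max_{\bv\in T}\bv^T\xi_n$ and $r^2=\max_{\bv\in T}\bv^T\Gamma\bv$. Under Gaussian noise the naive bias is at most $w$ and the standard deviation is at most $r$. These values are attained by $D=T$ at $\bx^*=0$ and by a single point $D$. Theorem~\ref{thm:class} gives $\Eopt_n(\cF)\asymp w+r$. Hence every feasible set has a subset whose optimal value is as hard to estimate as the decision problem of~\cite{YY} is to solve on the whole set.

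\subsection{P3: Low smoothness in $\ell_1$}
Take the $\ell_1$ norm and $\Gamma=\tau^2I$ with $\tau\leq1$. Then
\begin{equation*}
\Eopt_n(\cF_s)\asymp\tau\sqrt d+\tau^sd,\qquad1\leq s\leq2.\tag{P3}
\end{equation*}
Indeed $\sigma=\tau\sqrt d$, and adding the noise one coordinate at a time in~\eqref{eqn:Fs} bounds the bias by $\tau^sd$. This order is attained at $0$ by $F(\bx)=\frac12\sum_i\int_0^{|x_i|}\min(u,1)^{s-1}\,du$, which lies in $\cF_s$. Corollary~\ref{coro:Fs} gives (P3). For $s>1$ the bias term is smaller than $(\EE\|\xi_n\|)^s$ by a factor of order $d^{s-1}$.

\subsection{P4: Smooth functions in $\ell_1$ and $\ell_\infty$}
For both norms and every $\Sigma$,
\begin{equation*}
\lambda^2\leq\tfrac\pi2\sigma^2.\tag{P4}
\end{equation*}
This is the little Grothendieck inequality~\cite{Pisier}, and we recall the argument. For $\xi\sim N(0,\Gamma)$, put $y_i=\sqrt{\pi\Gamma_{ii}/2}\,\sign\xi_i$. Then $\EE\,\by\xi^T=\Gamma$, so
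\begin{equation*}
\EE\,\by\by^T-\Gamma=\EE(\by-\xi)(\by-\xi)^T\succeq0.
\end{equation*}
In $\ell_\infty$ we have $\|\by\|^2=\frac\pi2\sigma^2$. This proves (P4) by Lemma~\ref{lm:dual} and gives an explicit choice in~\eqref{eqn:y}. In $\ell_1$, a matrix $A$ allowed in~\eqref{eqn:levels} has $A_{ii}\leq1$. The same construction gives $\bu$ with $\|\bu\|_\infty^2\leq\pi/2$ and $\EE\,\bu\bu^T\succeq A$. Hence $\tr(A\Gamma)\leq\EE\,\bu^T\Gamma\bu\leq\frac\pi2\sigma^2$.

The remainder in Theorem~\ref{thm:smooth}(a) is then $O(\sigma^2+\sigma/\sqrt K)$ in every dimension. This includes regimes where $\sigma\to0$ and $\EE\|\bar\bx-\bx^*\|\to\infty$.

\subsection{P5: Smooth functions in the nuclear norm}
Consider $p\times p$ matrices with the nuclear norm, $\Sigma=I$ and $n\geq p^2$. Then
\begin{equation*}
\sigma=\sqrt{p/n},\qquad\lambda=p/\sqrt n,\qquad\EE\|\xi_n\|\asymp p^{3/2}/\sqrt n.\tag{P5}
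\end{equation*}
The Frobenius norm gives the lower bound on $\lambda$. The upper bound comes from $\by=pn^{-1/2}e_ie_j^T$ with uniform indices $i,j$. For $s>2$, the optimal black-box error on $\cF_s$ has order $\sigma$ exactly when $n\gtrsim p^{2+1/(s-1)}$. The naive estimate needs $n\gtrsim p^3$, and a bias bound $(\EE\|\xi_n\|)^s$ needs $n\gtrsim p^{3+2/(s-1)}$.

\section{Summary}
We have shown that convexity, together with any upper bounds on slopes and curvatures, allows a correction to save only a constant factor in sample size. Beyond two derivatives a correction can change the rate, and the best black-box rate in every norm is $\sigma+\lambda^s$.

These are worst-case statements, and they do not limit methods designed for one function such as the entropy. Our constants are large, and the hard polytopes can have very many vertices. Algorithm~\ref{alg:pad} assumes Gaussian noise with known covariance, and we do not address the cost of finding $\by$ for a general norm. Finally, the lower bound for $s>2$ is proved for black-box methods only, whereas Theorems~\ref{thm:local} and~\ref{thm:class} hold for all estimates.

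\section{Proof of Theorems~\ref{thm:local} and~\ref{thm:class}}
\subsection{Notations}\label{sec:notations}
Let $\gamma=N(0,I_d)$, and let $\bg,\bz$ be independent with law $\gamma$. For a compact set $T$, write $h_T(\bx)=\max_{\bv\in T}\bv^T\bx$ and $w(T)=\EE h_T(\bg)$. Let $L\geq1$ be the constant in Lemma~\ref{lm:mm}, and let $J$ be the least integer with $2^{J/2}\geq24L$. Set
\begin{equation*}
\rho^2=2^{-J-2},\qquad\kappa=\frac{\rho}{\sqrt{1-\rho^2}},\qquad C_0=(800/\rho)^2.
\end{equation*}

Replace $F$ by $\bx\mapsto F(\bx_0+\Gamma^{1/2}\bx)-F(\bx_0)$. Dual variables are then multiplied by $\Gamma^{1/2}$, and restrictions and the sets $\partial_bF$ correspond under this map. So we may assume $\bx_0=0$, $F(0)=0$ and $\Gamma=I$. In these coordinates
\begin{equation*}
F^*\geq0,\qquad F^*(\bv_0)=0,\qquad\partial_bF(0)=\{F^*\leq b\}.
\end{equation*}
Under Gaussian noise the sample mean is sufficient. We may therefore treat $\hat F$ as a randomized function of $\bar\bx=\bx^*+\bz$.

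\subsection{Main proof}
\subsubsection{Reduction to a finite set}
The set $T_0=\partial_bF(0)$ is closed and convex, and it contains $\bv_0$. It is bounded, because $\bv^T\by\leq F(\by)+b$ for $\bv\in T_0$ and all $\by$. Put $H(\by)=h_{T_0}(\by)-\bv_0^T\by\geq0$. We claim that
\begin{equation}\label{eqn:HG}
H(\by)<b\quad\Longrightarrow\quad G(\by)<b.
\end{equation}
Indeed, $G(\by)=\sup_{\bv}\{(\bv-\bv_0)^T\by-F^*(\bv)\}$. A point $\bv\in T_0$ contributes at most $H(\by)$. If $F^*(\bv)=tb$ with $1<t<\infty$, then $\bv_0+(\bv-\bv_0)/t\in T_0$ by convexity. Such a point contributes at most $tH(\by)-tb<0$. This proves~\eqref{eqn:HG}.

By assumption and~\eqref{eqn:HG}, $\PP(H(\bg)\geq b\sqrt{C_0})\geq1/2$. Hence $w(T_0)=\EE H(\bg)\geq b\sqrt{C_0}/2$. Taking a fine net, we obtain a finite set $T\subset T_0$ with
\begin{equation}\label{eqn:w}
w:=w(T)\geq b\sqrt{C_0}/4=200\,b/\rho.
\end{equation}

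Let $r=\max_{\bv\in T}|\bv|$, and suppose first that $r>w/100$. Take $D=\{\bv\}$ with $\bv\in T$ and $|\bv|=r$, and draw $\bx^*=\kappa\bg$. Given the data, the affine function $F_D(\bx^*)$ is Gaussian with variance $r^2\kappa^2/(1+\kappa^2)=\rho^2r^2$. Therefore
\begin{equation*}
\PP\big(|\hat F-F_D(\bx^*)|<b\big)\leq\frac{2b}{\sqrt{2\pi}\,\rho r}\leq\frac12.
\end{equation*}
Since $\PP(\bx^*\notin\Theta)\leq0.01$, the theorem follows in this case. From now on, $r\leq w/100$.

\subsubsection{The random tree}
Let $(\cA_j)$ be the partitions of $T$ given by Lemma~\ref{lm:mm}. We may assume that $\cA_j$ consists of singletons for all large $j$. Put $N_0=1$ and $\cB_0=\{T\}$, and for $l\geq1$ put
\begin{equation*}
N_l=2^{2^{l+3}},\qquad\cB_l=\cA_{l+3+J}.
\end{equation*}
Since $|\cB_l|\leq N_l^{2^J}$, the choice of $\rho$ gives
\begin{equation}\label{eqn:count}
|\cB_l|^{2\rho^2}\leq N_l^{1/2}.
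\end{equation}
Fix $\ell\geq1$ such that $\cB_\ell$ consists of singletons. Let $V(\bg)$ maximize $\bv^T\bg$ over $T$, with ties broken by a fixed order. For $B\subset T$, write $p(B)=\PP(V(\bg)\in B)$. Cells with $p(B)=0$ are omitted below.

Consider a rooted tree with generations $0,\dots,\ell$, in which each node of generation $l-1$ has $N_l/N_{l-1}$ children. Generation $l$ then has $N_l$ nodes. We label them by cells of $\cB_l$. The root has label $T$. Given the earlier generations, the nodes of generation $l$ receive independent labels. A node whose parent has label $B'$ receives the label $B\subset B'$ with probability $p(B)/p(B')$. By induction, each label in generation $l$ has marginal law $p$ on $\cB_l$.

Each leaf $u$ is labeled by a single point $\bv_u$. Define
\begin{equation*}
S=\{\bv_u:\ u\text{ is a leaf}\},\qquad\nu=\frac1{N_\ell}\sum_{u\text{ leaf}}\gamma(\,\cdot\mid V=\bv_u).
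\end{equation*}
The average of $\nu$ over the labels is $\gamma$. For any given labels, $V\in S$ holds $\nu$-almost surely, so
\begin{equation}\label{eqn:planted}
h_S=h_T\qquad\nu\text{-almost surely}.
\end{equation}
Our two priors are $\bx^*=\kappa\bg$ with $\bg\sim\gamma$ and with $\bg\sim\nu$. In both cases, observing $\bar\bx$ is equivalent to observing
\begin{equation*}
Y=\sqrt{1-\rho^2}\,\bar\bx=\rho\bg+\sqrt{1-\rho^2}\,\bz.
\end{equation*}

\subsubsection{Estimate of the total variation distance}
Under the first prior, $Y\sim\gamma$. Let $U_\rho$ be the operator in Lemma~\ref{lm:gauss}. When $\bg\sim\gamma$ the pair $(\bg,Y)$ is exchangeable. Hence the law of $Y$ given $V(\bg)\in B$ has density
\begin{equation*}
f_B=\frac{U_\rho\mathbf 1_{\{V\in B\}}}{p(B)}
\end{equation*}
with respect to $\gamma$. Let $\Lambda_l$ be the average of $f_B$ over the labels of the $N_l$ nodes of generation $l$. Then $\Lambda_0=1$, and $\Lambda_\ell$ is the density of $Y$ under the second prior.

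For $B'\in\cB_{l-1}$ we have $\sum_{B\subset B'}\frac{p(B)}{p(B')}f_B=f_{B'}$, where the sum is over $B\in\cB_l$. So, at each fixed point and given the earlier generations, $\Lambda_l-\Lambda_{l-1}$ is an average of $N_l$ independent centered terms. In particular $(\Lambda_l)$ is a martingale. Bounding conditional variances by second moments and integrating, we get
\begin{equation*}
\EE\|\Lambda_l-\Lambda_{l-1}\|_{L^2(\gamma)}^2\leq\frac1{N_l}\sum_{B\in\cB_l}p(B)\|f_B\|_{L^2(\gamma)}^2,
\end{equation*}
where the expectation is over the labels. Hypercontractivity gives
\begin{equation*}
p(B)\|f_B\|_{L^2(\gamma)}^2\leq p(B)^{\frac2{1+\rho^2}-1}\leq p(B)^{1-2\rho^2}.
\end{equation*}
By H\"older's inequality and~\eqref{eqn:count}, $\sum_Bp(B)^{1-2\rho^2}\leq|\cB_l|^{2\rho^2}\leq N_l^{1/2}$. Martingale increments are orthogonal, so
\begin{equation*}
\EE\|\Lambda_\ell-1\|_{L^2(\gamma)}^2\leq\sum_{l\geq1}N_l^{-1/2}=2^{-8}+2^{-16}+\cdots<\frac1{200}.
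\end{equation*}
Let $\mathrm{TV}=\frac12\|\Lambda_\ell-1\|_{L^1(\gamma)}$ be the total variation distance between the two laws of $Y$. We have shown
\begin{equation}\label{eqn:tv}
\EE\,\mathrm{TV}\leq0.036.
\end{equation}

\subsubsection{Estimate of $h_S$ under the first prior}
Fix any labels. For each node $u$ other than the root, choose a point $\pi(u)$ in its label, and put $\pi(\mathrm{root})=0$. Let $\delta_u=\pi(u)-\pi(u')$, where $u'$ is the parent of $u$. In generation $1$ we have $|\delta_u|\leq r$. In later generations, $|\delta_u|$ is at most the diameter of the label of $u'$.

Let $t_l=2\cdot2^{(l+3)/2}$ and $\bg\sim\gamma$. The inequalities $\delta_u^T\bg\leq t_l|\delta_u|$ hold for all $l\geq1$ and all $u$ in generation $l$, except with probability at most
\begin{equation*}
\sum_{l\geq1}N_le^{-t_l^2/2}\leq\sum_{l\geq1}e^{-2^{l+3}}<0.001.
\end{equation*}
When they hold, we sum them along the path to a leaf labeled $\bv$. This gives
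\begin{equation*}
\bv^T\bg\leq8r+\sum_{l\geq2}t_l\diam A_{l+2+J}(\bv)\leq8r+2^{3/2}2^{-J/2}Lw\leq\frac w4.
\end{equation*}
Therefore, for every choice of labels,
\begin{equation}\label{eqn:null}
\gamma\big(\kappa\bg\in\Theta,\ h_S(\bg)\leq w/4\big)\geq1-0.011.
\end{equation}

\subsubsection{Putting together}
Let $\Omega=\{\bg:\ \kappa\bg\in\Theta,\ h_T(\bg)\geq3w/4\}$. The function $h_T$ is $r$-Lipschitz, so Gaussian concentration gives
\begin{equation*}
\gamma(\Omega^c)\leq0.01+e^{-w^2/(32r^2)}\leq0.011.
\end{equation*}
The set $\Omega$ does not depend on the labels, so $\EE\,\nu(\Omega^c)=\gamma(\Omega^c)$. By~\eqref{eqn:tv}, we can fix labels for which
\begin{equation}\label{eqn:good}
\mathrm{TV}+\nu(\Omega^c)\leq0.047.
\end{equation}
Let $D=\conv S\subset T_0$. Since $0\leq F^*\leq b$ on $D$, we have $h_S-b\leq F_D\leq h_S$.

Suppose that $\PP(|\hat F-F_D(\bx^*)|\geq b)<1/3$ for every $\bx^*\in\Theta$. Consider the event
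\begin{equation*}
E=\{\hat F\geq\kappa w/4+b\}.
\end{equation*}
By~\eqref{eqn:null}, its probability under the first prior is at most $1/3+0.011$. Under the second prior, \eqref{eqn:planted} and~\eqref{eqn:w} show that, almost surely on $\Omega$,
\begin{equation*}
F_D(\bx^*)\geq3\kappa w/4-b\geq\kappa w/4+2b.
\end{equation*}
So $E$ has probability at least $2/3-\nu(\Omega^c)$ under this prior. The two probabilities differ by at most $\mathrm{TV}$, which contradicts~\eqref{eqn:good}. Theorem~\ref{thm:local} is proved.\qed

\subsection{From one function to a class}
\begin{proof}[Proof of Theorem~\ref{thm:class}]
The second inequality holds by definition. For the first, assume $\delta:=\Eopt_n(\cF)<\infty$. Let $c_*\geq1$ be the constant in Lemma~\ref{lm:vh}, and put $C_1=\lceil16c_*^2C_0\rceil$. Fix $F\in\cF$ and $\bx_0\in\RR^d$. Let $\by$ be any random vector with $\EE\exp(\bv^T\by)\leq\exp(\bv^T\Gamma\bv/(2C_1))$ for all $\bv$. We prove
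\begin{equation}\label{eqn:anyy}
\|F(\bx_0+\by)-F(\bx_0)\|_{L^2}\leq\delta.
\end{equation}
This suffices, because the error of the mean of $C_1n$ observations from any $\mu\in\cP(\Sigma)$ is such a vector.

Use the coordinates of Section~\ref{sec:notations}. If $F^*(\bv)<\infty$, the affine function $F_{\{\bv\}}$ belongs to $\cF$. Its minimax error is $|\bv|$, by the minimaxity of the sample mean for a normal mean. Hence $|\bv|\leq\delta$. It follows that $F$ is $\delta$-Lipschitz and $G$ is $2\delta$-Lipschitz.

Let $b$ be a median of $X=G(\bg/\sqrt{C_0})$. If $b>0$, Theorem~\ref{thm:local} with $\Theta=\RR^d$ gives $\delta^2\geq b^2/3$. So $b\leq\sqrt3\,\delta$ in all cases. By the Poincar\'e inequality, the standard deviation of $X$ is at most $2\delta/\sqrt{C_0}$. A median is within one standard deviation of the mean. Thus
\begin{equation*}
\|X\|_{L^2}\leq\sqrt3\,\delta+4\delta/\sqrt{C_0}\leq2\delta.
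\end{equation*}

The function $G$ is convex and nonnegative, with $G(0)=0$. So $G^2$ is convex, and $G(t\bx)\leq tG(\bx)$ for $0\leq t\leq1$. Lemma~\ref{lm:vh}, applied to $\sqrt{C_1}\,\by$, gives
\begin{equation*}
\|G(\by)\|_{L^2}\leq\big\|G(c_*\bg/\sqrt{C_1})\big\|_{L^2}\leq\tfrac14\|X\|_{L^2}\leq\delta/2.
\end{equation*}
Also $\|\bv_0^T\by\|_{L^2}\leq\delta/\sqrt{C_1}\leq\delta/2$. Adding the two bounds proves~\eqref{eqn:anyy}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:Fs}]
The class $\cF_s$ is closed under restriction by Lemma~\ref{lm:closed}. If $F\in\cF_s$, then $\bx\mapsto C_1^{-s/2}F(\sqrt{C_1}\,\bx)$ is also in $\cF_s$. Apply~\eqref{eqn:anyy} to this function with $\bx_0=\bx^*/\sqrt{C_1}$ and $\by=(\bar\bx-\bx^*)/\sqrt{C_1}$. This gives $\Enaive_n(\cF_s)\leq C_1^{s/2}\Eopt_n(\cF_s)$.

For $s=1$, the choice $F=\|\cdot\|$ and $\bx^*=0$ shows that $\Enaive_n(\cF_1)\geq\EE\|\xi_n\|$. Under Gaussian noise the naive error is at most $\EE\|\xi_n\|+\sigma$, and $\sigma\leq\sqrt{\pi/2}\,\EE\|\xi_n\|$. For $s=2$, use Lemma~\ref{lm:naive}.
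\end{proof}

\subsection{Lemmas}
The first three lemmas are known results.

\begin{lemma}[Majorizing measure theorem~\cite{Tal}]\label{lm:mm}
There is a universal $L\geq1$ such that every finite $T\subset\RR^d$ has successively finer partitions $(\cA_j)_{j\geq0}$ with $|\cA_j|\leq2^{2^j}$ and
\begin{equation*}
\max_{\bv\in T}\sum_{j\geq0}2^{j/2}\diam A_j(\bv)\leq L\,w(T).
\end{equation*}
Here $A_j(\bv)$ is the cell of $\cA_j$ containing $\bv$, and diameters are Euclidean.
\end{lemma}

\begin{lemma}[Gaussian inequalities~\cite{Nelson,BLM}]\label{lm:gauss}
Let $U_\rho f(\bx)=\EE f(\rho\bx+\sqrt{1-\rho^2}\,\bz)$. Then:
\begin{enumerate}
\item (Hypercontractivity) $\|U_\rho f\|_{L^2(\gamma)}\leq\|f\|_{L^{1+\rho^2}(\gamma)}$.
\item (Poincar\'e inequality) $\Var f(\bg)\leq\EE|\nabla f(\bg)|^2$ for Lipschitz $f$.
\item (Concentration) $\PP(f(\bg)\leq\EE f(\bg)-t)\leq e^{-t^2/(2r^2)}$ for $r$-Lipschitz $f$ and $t>0$.
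\end{enumerate}
\end{lemma}

\begin{lemma}[van Handel~{\cite[Theorem 1.1]{vH}}]\label{lm:vh}
There is a universal $c_*\geq1$ with the following property. If $\EE e^{\bv^T\bu}\leq e^{|\bv|^2/2}$ for all $\bv\in\RR^d$, then $\EE f(\bu)\leq\EE f(c_*\bg)$ for every convex $f:\RR^d\to\RR$.
\end{lemma}

The hypothesis in~\cite{vH} is that $\bu$ is centered and $\PP(|\bv^T\bu|>t)\leq2e^{-t^2/2}$ for unit vectors $\bv$. It follows from the one stated here.

\begin{lemma}\label{lm:closed}
Let $\by$ be a finitely supported random vector, and let $c\in\RR$. If a convex function $F$ satisfies $\EE F(\bx+\by)\leq F(\bx)+c$ for all $\bx$, then so does every restriction $F_D$.
\end{lemma}

\begin{proof}
Let $f(\bx)=\inf_{\bu}\{F(\bx-\bu)+h_D(\bu)\}$. This function is convex. It is finite, because $\bv^T\bx-F^*(\bv)\leq f(\bx)\leq F(\bx)$ for $\bv\in D$. Its conjugate $F^*+h_D^*$ equals $F^*$ on $D$ and $+\infty$ elsewhere. Hence $f=f^{**}=F_D$. For every $\bu$,
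\begin{equation*}
\EE F_D(\bx+\by)\leq\EE F(\bx-\bu+\by)+h_D(\bu)\leq F(\bx-\bu)+h_D(\bu)+c.
\end{equation*}
Take the infimum over $\bu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}
\subsection{Additional notations}
We return to the original coordinates and write $\xi=\bar\bx-\bx^*\sim N(0,\Gamma)$. Constants $C$ depend only on $s$ and may change from line to line. Let $A$ attain the maximum in~\eqref{eqn:levels}, and put $|\bx|_A=|A^{1/2}\bx|\leq\|\bx\|$. With $M$ from~\eqref{eqn:y}, define
\begin{equation*}
\cL f=\tfrac12\tr(M\nabla^2f),\qquad P_tf(\bx)=\EE f(\bx+\sqrt t\,M^{1/2}\bg).
\end{equation*}
The operators $\cL$, $P_t$ and $\Delta$ are convolutions, so they commute. In the supremum norm, $\Delta$ has norm at most $a$ and $e^{-t\Delta}$ has norm at most $e^{ta}$.

\subsection{Main proof}
Conditioning on $N$ in Algorithm~\ref{alg:pad} gives
\begin{equation*}
\EE\,Wf(\bx+\zeta)=\sum_{N\geq0}\frac{a^N}{N!}\Big(-\frac\Delta a\Big)^Nf(\bx)=e^{-\Delta}f(\bx).
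\end{equation*}
Since $\Delta$ annihilates constants, $\EE W=1$. Hence $\EE[\hat F\mid\bar\bx]=\Phi(\bar\bx)$, where
\begin{equation*}
\Phi(\bx)=\EE\,(e^{-\Delta}F)(\bx+\eta),\qquad\eta\sim N(0,M-\Gamma).
\end{equation*}
The first two derivatives of $\Phi$ have norm at most $e^a$. We bound the bias, the fluctuation of $\Phi(\bar\bx)$ and the simulation error in turn.

\subsubsection{Estimate of the bias}
Expand $F(\bx+j\by)$ to order $q$ at $\bx$. The remainder is at most $(2q\lambda)^s$ in absolute value. By the choice of the $a_j$, only the second-order term survives in $\Delta F$, and it equals $\cL F$. Thus
\begin{equation*}
\sup_{\bx}|\Delta F(\bx)-\cL F(\bx)|\leq a(2q\lambda)^s.
\end{equation*}
The function $\Delta F$ is bounded, since $F$ is Lipschitz and $\sum_ja_j=0$. So the series for $e^{-t\Delta}F-F$ converges uniformly, together with its first two derivatives. We may differentiate term by term:
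\begin{equation*}
\frac{d}{dt}P_te^{-t\Delta}F=P_te^{-t\Delta}(\cL-\Delta)F.
\end{equation*}
The bias at $\bx$ is $\beta(\bx):=\EE\,\Phi(\bx+\xi)-F(\bx)=P_1e^{-\Delta}F(\bx)-F(\bx)$. Integrating over $t\in[0,1]$ gives
\begin{equation}\label{eqn:bias}
\sup_{\bx}|\beta(\bx)|\leq C\lambda^s.
\end{equation}
The second derivative of $\beta$ has norm at most $e^a+1$. So, for $\|\bu\|=1$,
\begin{equation}\label{eqn:gradbias}
|\nabla\beta(\bx)^T\bu|\leq\frac{|\beta(\bx+\lambda\bu)-\beta(\bx)|}{\lambda}+\frac{e^a+1}2\lambda\leq C\lambda.
\end{equation}

\subsubsection{Estimate of the variance}
Let $R=\Phi(\bx^*+\xi)-\nabla F(\bx^*)^T\xi$. The vector $\nabla\Phi(\bx^*+\xi)-\nabla F(\bx^*)$ has mean $\nabla\beta(\bx^*)$. Apply the Poincar\'e inequality to $R$, and then to each coordinate of $\Gamma^{1/2}\nabla\Phi$. With $\mathbf H=\nabla^2\Phi(\bx^*+\xi)$, this gives
\begin{equation*}
\Var R\leq\EE\big|\Gamma^{1/2}\big(\nabla\Phi(\bx^*+\xi)-\nabla F(\bx^*)\big)\big|^2
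\leq\big|\Gamma^{1/2}\nabla\beta(\bx^*)\big|^2+\EE\tr(\mathbf H\Gamma\mathbf H\,\Gamma).
\end{equation*}
The first term is at most $C\sigma^2\lambda^2$ by~\eqref{eqn:gradbias}. The matrix $\mathbf H\Gamma\mathbf H$ is positive semidefinite, and
\begin{equation*}
\bx^T\mathbf H\Gamma\mathbf H\bx\leq\sigma^2\|\mathbf H\bx\|_*^2\leq e^{2a}\sigma^2\|\bx\|^2.
\end{equation*}
By the definition of $\lambda$, the second term is at most $e^{2a}\sigma^2\lambda^2$. Therefore
\begin{equation}\label{eqn:var}
\Var R\leq C\sigma^2\lambda^2.
\end{equation}

Given $\bar\bx$, the $\hat F_k$ are i.i.d. By the Poincar\'e inequality, the conditional variance of $F(\tilde\bx)$ is at most $\max_{\|\bv\|_*\leq1}\bv^TM\bv\leq4\lambda^2$. The other term of $\hat F_k$ is at most $2e^aq\lambda N$ in absolute value. Hence
\begin{equation}\label{eqn:mc}
\EE\big(\hat F-\Phi(\bar\bx)\big)^2\leq C\lambda^2/K.
\end{equation}

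\subsubsection{Putting together}
The estimates \eqref{eqn:bias}, \eqref{eqn:var} and~\eqref{eqn:mc} give the first claim of (a). The linear term has $L^2$ norm at most $\sigma$. For $K=\lceil m\rceil$ we have $\lambda/\sqrt K\leq\sigma$ and $2K\leq4m$. This gives the second claim.

\subsubsection{The lower bound}
The class $\cF_s$ contains a linear function with minimax error $\sigma$. If $m\leq400$, then $\lambda^s\leq20\sigma$ and (b) follows. Assume $m>400$. It remains to prove a lower bound of order $\lambda^s$.

Fix a smooth $\chi:\RR\to\RR$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Put $t=\lambda/3$, and define
\begin{equation}\label{eqn:F0}
F_0(\bx)=c\sqrt{1+|\bx|_A^2},\qquad F_\theta^\pm(\bx)=F_0(\bx)\pm c\,\varepsilon t^s\chi\big(|\bx-\theta|_A^2/t^2\big).
\end{equation}
We first check that $F_\theta^\pm\in\cF_s$ whenever $|\theta|_A\leq2$, for suitable $c,\varepsilon>0$ depending only on $s$.

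On Euclidean space, the derivatives of order $j\geq1$ of $\sqrt{1+|\bu|^2}$ and of $\chi(|\bu|^2)$ have bounds that do not depend on the dimension. Indeed, by rotation invariance it is enough to bound them on $\RR^{j+1}$. So the $j$-th derivative of $t^s\chi(|\bu|^2/t^2)$ is at most $Ct^{s-j}$ for $j\leq q+1$. Its $q$-th derivative changes between $\bu$ and $\bu'$ by at most
\begin{equation*}
C\min\big(t^{s-q},\,t^{s-q-1}|\bu-\bu'|\big)\leq C|\bu-\bu'|^{s-q}.
\end{equation*}
In the variable $\bu=A^{1/2}\bx$, the bump is supported in $\{|\bu|\leq3\}$. There the Hessian of $\sqrt{1+|\bu|^2}$ is at least $10^{-3/2}I$. A small $\varepsilon$ therefore makes $F_\theta^\pm$ convex. Since $|\bx|_A\leq\|\bx\|$, a small $c$ puts $F_0$ and $F_\theta^\pm$ in $\cC_s$.

Now draw $\bx^*\sim N(0,\Gamma)$, generate the observations, and run the method on $F_0$. Its evaluation points are functions of the observations and of its random seed. Given these, $\bx^*\sim N(\bar\bx/2,\Gamma/2)$. The matrix $A^{1/2}\Gamma A^{1/2}$ has trace $\lambda^2$. Its eigenvalues are at most $\sigma^2$, because $\|A^{1/2}\bu\|_*\leq|\bu|$. Since $2t^2\leq\lambda^2/4$, Lemma~\ref{lm:ball} shows that each evaluation point lies within $|\cdot|_A$-distance $t$ of $\bx^*$ with probability at most $e^{-m/8}$. We have
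\begin{equation*}
Qe^{-m/8}\leq4m\,e^{-m/40}\leq\tfrac14,\qquad\PP(|\bx^*|_A>2)\leq\lambda^2/4\leq\tfrac14.
\end{equation*}
So, with probability at least $1/2$, we have $|\bx^*|_A\leq2$ and no evaluation point meets the bump centered at $\bx^*$.

On this event the runs on $F_0$, $F_{\bx^*}^+$ and $F_{\bx^*}^-$ coincide, by induction over the evaluations. The two target values $F_{\bx^*}^\pm(\bx^*)$ differ by $2c\varepsilon t^s$. Averaging over $\bx^*$ and the sign, we find $\theta$ with $|\theta|_A\leq2$ and a sign such that the mean squared error for $F_\theta^\pm$ at $\bx^*=\theta$ is at least $\frac12(c\varepsilon t^s)^2$. This proves (b).\qed

\subsection{Lemmas}
\begin{lemma}\label{lm:dual}
There is a finitely supported $\by$ with $\|\by\|\leq\lambda$ and $\EE\,\by\by^T\succeq\Gamma$. Conversely, $\EE\,\by\by^T\succeq\Gamma$ implies $\EE\|\by\|^2\geq\lambda^2$.
\end{lemma}

\begin{proof}
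The set $\conv\{\by\by^T:\|\by\|\leq\lambda\}$ is compact. Subtracting the cone of positive semidefinite matrices gives a closed convex set. If $\Gamma$ is outside it, there is a symmetric $A'\neq0$ with
\begin{equation*}
\tr(A'\Gamma)>\by^TA'\by-\tr(A'P)\quad\text{for all }\|\by\|\leq\lambda,\ P\succeq0.
\end{equation*}
This forces $A'\succeq0$. Normalize so that $\max_{\|\bx\|\leq1}\bx^TA'\bx=1$. Then $\tr(A'\Gamma)>\lambda^2$, which contradicts~\eqref{eqn:levels}. For the converse, $\lambda^2=\tr(A\Gamma)\leq\EE\,\by^TA\by\leq\EE\|\by\|^2$.
\end{proof}

\begin{lemma}\label{lm:ball}
Let $Z$ be a Gaussian vector with any mean, whose covariance has eigenvalues $\alpha_i$ with sum $\alpha>0$. Then $\PP(|Z|^2\geq\alpha/15)\geq1/2$. If $\alpha_i\leq\sigma^2$ for all $i$, then $\PP(|Z|^2\leq\alpha/4)\leq e^{-\alpha/(8\sigma^2)}$.
\end{lemma}

\begin{proof}
A Gaussian integral gives $\EE e^{-u|Z|^2}\leq\prod_i(1+2u\alpha_i)^{-1/2}$ for $u>0$. For $u=15/\alpha$ the product is at most $31^{-1/2}$, and $e/\sqrt{31}<1/2$. For $u=1/(2\sigma^2)$ it is at most $e^{-\alpha/(4\sigma^2)}$, because $\log(1+x)\geq x/2$ on $[0,1]$. Both claims follow from Markov's inequality.
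\end{proof}

\begin{lemma}\label{lm:naive}
Let $s\geq2$ and $\lambda\leq1$. Under Gaussian noise, $\sup_{F\in\cF_s}\sup_{\bx^*}\|F(\bar\bx)-F(\bx^*)\|_{L^2}\asymp\sigma+\lambda^2$.
\end{lemma}

\begin{proof}
The standard deviation is at most $\sigma$ by the Poincar\'e inequality, with equality for a linear function. To bound the bias we may assume that $F$ is twice continuously differentiable, after mollifying when $s=2$. Then $0\leq\by^T\nabla^2F\,\by\leq2\|\by\|^2$, so
\begin{equation*}
0\leq\EE F(\bx^*+\xi)-F(\bx^*)=\frac12\int_0^1\EE\tr\big(\Gamma\nabla^2F(\bx^*+\sqrt t\,\xi)\big)\,dt\leq\lambda^2.
\end{equation*}
The function $F_0$ in~\eqref{eqn:F0} lies in $\cF_s$, also for $s=2$ when $c\leq1$. By Lemma~\ref{lm:ball}, its bias at $0$ is at least $\frac c2\big(\sqrt{1+\lambda^2/15}-1\big)\asymp\lambda^2$.
\end{proof}

\end{document}
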